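# A SHORTER PROOF OF THE CRITICAL CAPACITY THEOREM FOR THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proved that binary patterns and Gaussian rows give the same wells in the Hopfield model, characterized the critical capacity at every temperature, and placed it in $[0.138198129,\,0.13820106]$ at zero temperature. We give a shorter proof. One merging inequality covers all temperatures, and a two-point inequality shows that the loads with a zero-temperature well form an interval. Without a computer, we obtain $0.1379<\alpha_{\rm c}(0)<0.1385$. The remaining digits reduce to one check at each end of Zhou's interval. For these two checks we rely on the output of Zhou's ball arithmetic, which we have not recomputed.

## 1. Introduction

Given independent uniform patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$, the Hopfield model [13] has energy

$$H_N(\sigma)=-\frac N2\sum_{\mu\le M}m_\mu(\sigma)^2,\qquad m_\mu(\sigma)=\frac{\xi^\mu\cdot\sigma}{N},\qquad \sigma\in\{-1,1\}^N.$$

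We let $M/N$ tend to a load $\alpha>0$. Amit, Gutfreund and Sompolinsky [3] predicted that each pattern lies near a well of $H_N$ up to load about $0.138$. For many years the best rigorous lower bound was $0.113$ [11]. Zhou [17] determined the threshold to five digits, starting from the free energy formula of Ali, Boursier, Chen, Ho, Issa and Mourrat [2].

We reprove the main result, Theorem 1.4, of [17] from the same starting point. The main saving is at zero temperature. There, [17] uses several certificates to cover a region of loads and overlaps. We prove monotonicity in the load, and we exclude wells outside a short range of overlaps by an inequality for odd functions of one Gaussian variable.

**1.1. Free energy at fixed overlap.** Let $\beta=1/T$. For an attainable overlap $m$, put

$$p_N(m)=\frac1N\,\mathbb E\log 2^{-N}\sum_{m_1(\sigma)=m}e^{-\beta H_N(\sigma)}.$$

By a gauge transformation, we take $\xi^1=(1,\dots,1)$. In the model with *Gaussian rows*, the other patterns are standard Gaussian vectors. When $m_N\to m$, the limit of $p_N(m_N)$ is denoted by $\Lambda^{\rm R}(m)$ for binary patterns and by $\Lambda(m)$ for Gaussian rows. Sections 2 and 3 show that these limits exist.

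A *path* is a bounded, nondecreasing, right-continuous map $[0,1)\to\mathbb R_+$. We identify a path $a$ with its law $\nu$, and integrals of paths are over $[0,1)$. For $S\ge\max\operatorname{supp}\nu$, let $\phi_\nu$ solve

$$-\partial_s\phi_\nu=\partial_x^2\phi_\nu+\nu([0,s])(\partial_x\phi_\nu)^2,\qquad \phi_\nu(S,\cdot)=\log\cosh .$$

Put $g_m(\nu)=S+\sup_x\{xm-\phi_\nu(0,x)\}$, which is independent of $S$. For $|m|<1$, let $\lambda(\nu,m)=\partial_mg_m(\nu)$ be the maximizer. For a path $x\le1$, define

$$J_m(x)=\sup_a\Big\{\int xa-g_m(a)\Big\},\qquad D_x(q)=1-\beta\int(1-x\vee q),\qquad \mathcal S_\beta(x)=\frac\beta2\int_0^1\frac{dq}{D_x(q)},$$

with $\mathcal S_\beta(x)=\infty$ if $D_x(0)\le0$. For $0<m<1$, Proposition 5.1 shows that $J_m+\alpha\mathcal S_\beta$ has a unique minimizer $x^*$. As in [17], let $\nu^*(m)$ be the law of the path $\frac{\alpha\beta^2}2\int_0^{x^*}D_{x^*}(q)^{-2}dq$, and set $h(m;\alpha,\beta)=\lambda(\nu^*(m),m)$.

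**1.2. Energy at fixed overlap.** The quantity $N^{-1}\mathbb E\max_{m_1(\sigma)=m}(-H_N(\sigma))$ is within $\beta^{-1}\log2$ of $p_N(m)/\beta$, for every $\beta$. It therefore has a limit, $e^{\rm R}$ for binary patterns and $e$ for Gaussian rows, and

$$|\Lambda^{\rm R}/\beta-e^{\rm R}|\le\beta^{-1}\log 2,\qquad |\Lambda/\beta-e|\le\beta^{-1}\log 2. \tag{1.1}$$

For $m_s\in(0,1)$, the well set $\mathcal W_T(m_s)$ consists of the loads at which $\Lambda(m_2)>\Lambda(m_1)$ for some $m_s\le m_1<m_2<1$. At $T=0$, we use $e$ and allow $m_2=1$. Let $\mathcal W_T$ be the union over $m_s$, and let $\alpha_{\rm c}(T)=\sup\mathcal W_T$, with $\sup\emptyset=0$. A superscript R denotes the same objects for binary patterns.

**1.3. Main theorem.** We state separately what needs a computer and what does not.

**Theorem 1.1** (Critical capacity).

(a) *For all $T\ge0$ and $m_s\in(0,1)$, we have $\mathcal W_T^{\rm R}(m_s)=\mathcal W_T(m_s)$. Hence the two models have the same capacities, with or without the restriction to overlaps above $m_s$. For $T>0$,*

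$$\alpha_{\rm c}(T)=\sup\{\alpha>0:\ \beta m>h(m;\alpha,\beta)\text{ for some }m\in(0,1)\}. \tag{1.2}$$

(b) *If $T\ge1$, then $\alpha_{\rm c}(T)=0$. If $0<T<1$, then $0<\alpha_{\rm c}(T)\le1$.*

(c) *The set $\mathcal W_0$ is an interval with left end $0$, and $0.1379<\alpha_{\rm c}(0)<0.1385$.*

**Theorem 1.2** (Certified digits). *Let $\underline\alpha=0.138198129$ and $\overline\alpha=0.13820106$. Given the computed inequalities* (N1) *and* (N2) *of Section 7, both models have a zero-temperature well at every load in $(0,\underline\alpha]$ and at no load in $[\overline\alpha,\infty)$. In particular, $\underline\alpha\le\alpha_{\rm c}(0)=\alpha_{\rm c}^{\rm R}(0)\le\overline\alpha$.*

Together, these contain all of [17, Theorem 1.4]. The interval property is new, and the bound $1$ in (b) replaces $2$.

The proof of Theorem 1.1 uses no result of [17]. Its numerical content is the normal distribution at ten points. Theorem 1.2 is not independent of [17]: (N1) and (N2) are inequalities between explicit Gaussian integrals, evaluated there in ball arithmetic. We prove that they imply the theorem, but we neither repeat that evaluation nor redo its error analysis.

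**1.4. Relation to prior work.** Like [17], we use the limit free energy of Ising slices coupled to a sphere [2], and convexity properties of $g_m$ due to Boursier and Mourrat [8]. Both papers are preprints. The statements we need, collected in Theorem 2.1, concern neither binary patterns nor wells.

Retaining finitely many binary patterns is the idea of Barra and Durante [7] and of [2]. We carry it out directly on the overlaps, with a rotation argument found in [9]. Merging by Jensen's inequality comes from [2]. The need for a uniform strict form, and the use of analyticity and of the pairing $\eta\leftrightarrow-\eta$, come from [17]. We replace the anti-concentration step there by an elementary observation in the spirit of the Friedgut–Kalai–Naor theorem [12]. The initial heat-flow segment of the optimizer, the bounds $\theta\lambda\le h\le\lambda$ and (6.5), and the trial bounds of Section 7 also appear in [17]. We reprove them.

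Our proof needs no minimax theorem and no minimizer at zero temperature. It removes from [17] the 82 Sherrington–Kirkpatrick nodes, the sweep over 35 load intervals, the certificates that exclude holes, and the 802 inequalities behind the bound at positive temperature.

**1.5. Comparison with physics.** The replica symmetric capacity is $(\max\mathsf A)^2\approx0.137906$, with $\mathsf A$ as in (6.8); see [3, 15]. Our argument shows that it is a lower bound. Theorem 1.1(c) also excludes the value $0.144$ of [10], which was revised in [14]. Alessandrelli and Fachechi [1] obtain the numerical estimate $0.1381981(14)$.

**1.6. Outline of the proof.** Section 2 derives the optimality condition at fixed radius, on which the later sections rest. Sections 3 and 4 compare the two models. Section 5 treats positive temperature, Section 6 proves Theorem 1.1(c), and Section 7 proves Theorem 1.2.

Throughout, $z$ is a standard Gaussian variable, with density $\mathsf g$ and distribution function $\mathsf G$.

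## 2. Gaussian rows at fixed magnetization

In this section, we state the quoted results, integrate out the radius, and describe the minimizer.

**2.1. Inputs.** Write $u=\partial_x\phi_\nu$. It is standard that $u$ is odd in $x$, with $|u|\le1$ and $0<\partial_xu\le1$; see [4]. Moreover,

$$u(s,\cdot)\text{ is concave on }\mathbb R_+,\qquad u(s,x)\ge\mathbb E\tanh\big(x+\sqrt{2(S-s)}\,z\big)\quad(x\ge0). \tag{2.1}$$

Indeed, with $\nu_s=\nu([0,s])$ and $v=u''$,

$$-\partial_su=u''+2\nu_suu',\qquad -\partial_sv=v''+2\nu_s(uv'+3u'v).$$

Both functions vanish at $x=0$. On $\mathbb R_+$, we have $uu'\ge0$ and $v(S,\cdot)\le0$. The maximum principle on the half-line gives (2.1) for finitely supported $\nu$, and approximation gives the general case.

Fix $K\ge0$, and partition the sites into sets $I_\eta$, $\eta\in\{-1,1\}^K$, with $|I_\eta|/N\to2^{-K}$. A *type slice* prescribes the magnetization $t(\eta)$ on each $I_\eta$. We write $\mathbb E_\eta$ for the uniform average, and $m$ for $t$ when $K=0$.

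For a radius $b>0$, we always put $S=b^2/2$. For $\nu$ with compact support in $[0,S)$, let

$$\Delta(s)=\int_s^S\nu([0,r])\,dr,\qquad \mathcal E_S(\nu)=\frac12\int_0^S\Big(\frac1{\Delta(s)}-\frac1{S-s}\Big)ds\ \ge0,$$

and define

$$F(b,t)=\inf_\nu\big\{S+\alpha\mathcal E_S(\nu)-\mathbb E_\eta\, g_{t(\eta)}(\nu)\big\}. \tag{2.2}$$

**Theorem 2.1** (Quoted results).

(a) [2, Lemma 2.1] *The function $g_m(\nu)$ is jointly continuous in $m\in[-1,1]$ and in the law $\nu$ on a bounded interval. It is even in $m$ and concave under mixtures of laws.*

(b) [8, Proposition 6.10] *Let $|m|<1$. Put $\zeta_\nu(s)=\mathbb E\,u(s,X_s)^2$, where $dX_s=2\nu_su(s,X_s)\,ds+\sqrt2\,dB_s$ and $X_0=\lambda(\nu,m)$. If $a$ is the path of $\nu$, then for every path $a'$,*

$$g_m(a')\ge g_m(a)+\int(a'-a)\,\zeta_\nu(a).$$

(c) [2, Theorem 3.3 and Proposition 4.1] *Let $G$ be a standard Gaussian $n\times N$ matrix with $n/N\to\alpha$, and let $\mathbf v$ be uniform on the unit sphere of $\mathbb R^n$. On a type slice, put $Z_N(b,t)=2^{-N}\sum_\sigma\mathbb E_{\mathbf v}\,e^{b\,\mathbf v\cdot G\sigma}$. Then $N^{-1}\mathbb E\log Z_N(b,t)-F(b,t)\to0$, uniformly over type slices. The infimum in* (2.2) *is attained at a law supported in $[0,\,Sb^2/(\alpha+b^2)]$.*

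By a minimizer we always mean one with this support. By compactness, $F$ is continuous, and limits of minimizers are minimizers.

**2.2. The radius.** On a type slice, let $Y_N(t)=2^{-N}\sum_\sigma\exp(\frac\beta{2N}|G\sigma|^2)$. Put

$$\Phi(t)=\max_{b>0}\{F(b,t)+\operatorname{rad}(b)\},\qquad \operatorname{rad}(b)=\frac\alpha2\Big(1+\log\frac{b^2}{\alpha\beta}\Big)-\frac{b^2}{2\beta}\ \le0.$$

**Lemma 2.2.** *We have $\mathbb E\max_t|N^{-1}\log Y_N(t)-\Phi(t)|\to0$. The function $F$ is convex in $b$, and for some $c_\alpha>0$, every optimal radius satisfies*

$$c_\alpha\beta\le b\le(1+\sqrt\alpha)\beta+\sqrt{\alpha\beta}.$$

*In particular, $\Phi$ is continuous and $\Lambda(m)=\beta m^2/2+\Phi(m)$.*

*Proof.* The function $N^{-1}\log Z_N$ is even, convex and $\|G\|_{\rm op}/\sqrt N$-Lipschitz in $b$. It is $b/\sqrt N$-Lipschitz in $G$. There are polynomially many type slices, so Gaussian concentration turns Theorem 2.1(c) into convergence in probability, uniform in $t$ and in bounded $b$.

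Now $Y_N$ is the average of $Z_N(b,t)$ over $b=\sqrt{\beta/N}\,|\mathbf z|$, with $\mathbf z$ standard Gaussian in $\mathbb R^n$. This radius has density $\exp(N\operatorname{rad}(b)+o(N))$ on compact subsets of $(0,\infty)$. It has Gaussian tails, while $\log Z_N$ grows at most linearly in $b$. Laplace's method gives the limit in probability. Uniform integrability follows from $-\log2\le N^{-1}\log Y_N\le\beta\|G\|_{\rm op}^2/(2N)$.

In the limit, $F(\cdot,t)$ is convex, nondecreasing, $(1+\sqrt\alpha)$-Lipschitz, and at most $(1+\sqrt\alpha)b$. So an optimal radius has $-(1+\sqrt\alpha)\le\operatorname{rad}'(b)\le0$. This gives $b\ge\sqrt{\alpha\beta}$ and the upper bound. Keeping one configuration gives $\alpha\beta/2-\log2\le\Phi(t)\le(1+\sqrt\alpha)b$. The two lower bounds imply $b\ge c_\alpha\beta$. □

**2.3. The minimizer.** Fix $b>0$ and $m\in(0,1)$, and let $\nu$ be a minimizer for $F(b,m)$. On $[0,S)$, put

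$$\rho(s)=\frac\alpha2\int_0^s\Delta^{-2},\qquad P(s)=\int_0^s\rho .$$

Let $\mathsf M(x)=u(0,bx)$ and $h_b=\mathsf M^{-1}(m)=\lambda(\nu,m)/b$.

**Lemma 2.3.**

(a) *If $\nu'$ has compact support in $[0,S)$, then $g_m(\nu')-g_m(\nu)\le\int P\,d(\nu'-\nu)$.*

(b) *On the support of $\nu$, we have $\zeta_\nu=\rho$.*

(c) *There are $\theta\in(0,1)$ and an odd nondecreasing $f$, with $\mathbb E\tanh(bx+b\sqrt{1-\theta^2}z)\le f(x)\le1$ for $x\ge0$, such that*

$$\mathsf M(x)=\mathbb Ef(x+\theta z),\qquad \mathbb Ef(h_b+\theta z)^2=\varkappa^2\theta^2,\qquad \varkappa:=\frac{\sqrt\alpha\,b}{2\Delta(0)}\le1+\frac{\sqrt\alpha}b .$$

*Proof.* (a) Let $\nu_\varepsilon=\nu+\varepsilon(\nu'-\nu)$. Concavity and minimality give

$$\varepsilon\big(g_m(\nu')-g_m(\nu)\big)\le g_m(\nu_\varepsilon)-g_m(\nu)\le\alpha\big(\mathcal E_S(\nu_\varepsilon)-\mathcal E_S(\nu)\big).$$

Since $\Delta(s)=S-s-\int(r-s)_+\,\nu(dr)$, the right side is $\varepsilon\int P\,d(\nu'-\nu)+o(\varepsilon)$.

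(b) Let $\chi$ be smooth with $\chi(0)\ge0$. For small $\varepsilon>0$, the map $a+\varepsilon\chi(a)$ is a path. Comparing (a) with Theorem 2.1(b) gives $\int\chi\,(\zeta_\nu-\rho)\,d\nu\le0$. The function $\zeta_\nu-\rho$ is continuous and equals $m^2$ at $0$. By approximation, we may take it as $\chi$.

(c) Let $s_-$ and $s_+$ be the ends of the support. By (b), $s_->0$. Put $\theta^2=s_-/S$ and $f(x)=u(s_-,bx)$, so that (2.1) gives the bound on $f$. On $[0,s_-)$, the equation is the heat equation, $X$ has no drift, and $\Delta$ is constant. This gives the formula for $\mathsf M$, and the second identity is $\zeta_\nu(s_-)=\rho(s_-)$. Finally, $\Delta\le\Delta(0)$ and $\Delta(s_+)=S-s_+$, so

$$1\ge\rho(s_+)\ge\varkappa^2\frac{s_+}S\ge\varkappa^2\Big(1-\frac{\Delta(0)}S\Big)=\varkappa\Big(\varkappa-\frac{\sqrt\alpha}b\Big).\qquad\square$$

To use (c), we will exploit the oddness of $f$. For $h,\theta>0$, put $\ell=h/\theta$, $Y=|\ell+z|$ and $\tau=\tanh(\ell Y)$. The variable $Y$ has density $2e^{-\ell^2/2}\cosh(\ell y)\mathsf g(y)$, and $\tau$ is the conditional mean of $\operatorname{sgn}(\ell+z)$ given $Y$. So for bounded odd $f$,

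$$\mathbb Ef(h+\theta z)=\mathbb E[f(\theta Y)\tau],\qquad \mathbb Ef(h+\theta z)^2=\mathbb Ef(\theta Y)^2. \tag{2.3}$$

**Lemma 2.4.** *For such $f$,*

$$\big(\mathbb Ef(h+\theta z)\big)^2\le\frac{\ell^2}{1+\frac23\ell^2}\,\mathbb Ef(h+\theta z)^2.$$

*Proof.* By Cauchy–Schwarz, it suffices to bound $\mathbb E\tau^2$. With $r=\ell^2$ and $\cosh x\le e^{x^2/2}$,

$$1-\mathbb E\tau^2=e^{-r/2}\,\mathbb E\operatorname{sech}(\ell z)\ge\frac{e^{-r/2}}{\sqrt{1+r}}\ge\frac{3-r}{3+2r}.$$

The last step is trivial for $r\ge3$. For $r<3$, compare logarithmic derivatives, using $\frac{2+r}{2+2r}\le\frac9{(3-r)(3+2r)}$. □

## 3. From binary patterns to retained patterns

In this section, we replace all but finitely many patterns by Gaussian rows. For $t:\{-1,1\}^K\to[-1,1]$, put $\omega(t)=\mathbb E_\eta[\eta\,t(\eta)]\in\mathbb R^K$, and

$$\mathcal F(t)=\frac\beta2\big((\mathbb E_\eta t)^2+|\omega(t)|^2\big)+\Phi(t),\qquad \Theta_K(m)=\max_{\mathbb E_\eta t=m}\mathcal F(t).$$

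**Proposition 3.1.** *The limit $\Lambda^{\rm R}$ exists and equals $\sup_K\Theta_K$. In particular, $\Lambda^{\rm R}\ge\Theta_0=\Lambda$.*

*Proof.* Fix a smooth even $\varphi$ with $\varphi(x)=x^2/2$ on $[-1,1]$, $0\le\varphi''\le1$, and $\varphi''=0$ outside $[-2,2]$. For $0<\delta\le1$, let $\varphi_\delta(x)=\delta^2\varphi(x/\delta)$.

Let $n=M-1$. For an $n\times N$ matrix $X$, write $x_\mu=(X\sigma)_\mu/N$. For a set $A$ of rows, put

$$p_A(X)=\frac1N\log2^{-N}\sum_{m_1(\sigma)=m_N}e^{\mathcal H},\qquad \mathcal H=\beta N\Big(\sum_{\mu\in A}\frac{x_\mu^2}2+\sum_{\mu\notin A}\varphi_\delta(x_\mu)\Big).$$

We drop the index when $A$ contains all rows. Since $\sum x_\mu^2\le\|X\|_{\rm op}^2/N$, we have $-\log2\le p_A\le p\le\beta\|X\|_{\rm op}^2/(2N)$. For the random matrices below, $\|X\|_{\rm op}^2/N$ has bounded moments and exceeds some constant $C_0$ with exponentially small probability.

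Let $\xi$ be the matrix of the other binary patterns, and $A=\{1,\dots,K\}$. Let $X^K$ be $\xi$ with the rows outside $A$ replaced by a Gaussian block $G$. Constants $C$ depend only on $\alpha$ and $\beta$.

*Step 1: $|\mathbb Ep_A(\xi)-\mathbb Ep_A(X^K)|\le C\delta+o(1)$.* Interpolate the rows outside $A$ by $\sqrt r\,\xi+\sqrt{1-r}\,G$. Use Gaussian integration by parts, and $\mathbb E[\varepsilon\psi(\varepsilon)]=\frac12\int_{-1}^1\psi'$ for a sign $\varepsilon$. The derivative of $\mathbb Ep_A$ in $r$ is then at most, in absolute value,

$$\sum_{\mu\notin A}\sum_i\mathbb E\sup_{|\xi_{\mu i}|\le1}|\partial_{\mu i}^3p_A|.$$

The first three derivatives of $\mathcal H$ in this entry are bounded by $\beta\min(|x_\mu|,2\delta)$, $\beta/N$ and $C/(\delta N^2)$. With $\langle\cdot\rangle$ the Gibbs average, it follows that

$$N|\partial_{\mu i}^3p_A|\le C\Big(\delta\langle x_\mu^2\rangle+\frac\delta N+\frac1{\delta N^2}\Big).$$

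Moving $\xi_{\mu i}$ within $[-1,1]$ changes $\mathcal H$ by at most $4\beta$ and $x_\mu$ by at most $2/N$. The supremum therefore obeys the same bound, with a larger $C$. Summing proves the claim.

*Step 2: $\mathbb Ep_A(X^K)=\mathbb Ep(X^K)+o(1)$.* Multiplying $G$ on the left by a Haar orthogonal matrix preserves its law and the Gibbs measure of $p(X^K)$. So for a Gibbs sample, $G\sigma$ has a uniformly distributed direction. Since $|G\sigma|=O(N)$ with high probability, the expected Gibbs mass of $\{\max_{\mu\notin A}|x_\mu|>\delta\}$ tends to $0$. Whenever this mass is at most $\frac12$, we have $p-p_A\le N^{-1}\log2$.

*Step 3: if $K\ge C_0/\delta^2$, then $\mathbb Ep(\xi)\le\mathbb Ep_A(\xi)+o(1)$.* On the convex set $\{\|X\|_{\rm op}^2\le C_0N\}$, each $\sigma$ has at most $K$ rows with $|x_\mu|>\delta$. On this set, therefore,

$$p\le\max_{|B|=K}p_B+\frac{K\log n}N.$$

Each $p_B$ is convex, and its gradient on this set has norm at most $C/\sqrt N$. The supremum of its tangent planes at points of the set is a convex $C/\sqrt N$-Lipschitz function that agrees with $p_B$ there. By Talagrand's inequality for convex Lipschitz functions of signs [16], deviations of $p_B(\xi)$ of fixed size are exponentially unlikely. All $p_B(\xi)$ have the same law, and a union bound proves the claim.

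*Step 4: $\beta m^2/2+\mathbb Ep(X^K)\to\Theta_K(m)$.* Condition on the $K$ binary rows, and let $I_\eta$ be the set of sites where their column is $\eta$. Almost surely, $|I_\eta|/N\to2^{-K}$. The slice is a union of polynomially many type slices, on which $(x_\mu)_{\mu\in A}=\omega(t)+o(1)$. The set of $t$ that occur converges to $\{t:\mathbb E_\eta t=m\}$, since $o(N)$ spin flips correct the total magnetization. Lemma 2.2 and dominated convergence give the claim.

Steps 1, 2 and 4, with $p\ge p_A$ and $\delta\to0$, give $\liminf p_N(m_N)\ge\Theta_K(m)$. Adding Step 3, with $\delta^2=C_0/K$, gives $\limsup p_N(m_N)\le\Theta_K(m)+C/\sqrt K$. □

## 4. Merging retained patterns

In this section, we compare a state $t$ with the Gaussian-row state at overlap $(\mathbb E_\eta t^2)^{1/2}$. The gap is proportional to $\beta$, so it survives at zero temperature.

**Proposition 4.1.** *Fix $\alpha,\beta_0>0$ and $0<m<m'\le1$. There is $c>0$ such that, for all $\beta\ge\beta_0$,*

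$$\Lambda^{\rm R}(m)\le\max\Big\{\max_{[m,m']}\Lambda,\ \max_{[m,1]}\Lambda-c\beta\Big\}.$$

*Proof.* Let $\mathbb E_\eta t=m$ and $V^2=\mathbb E_\eta t^2$, so $V\ge m$. By continuity, we may assume $V<1$. Let $t^{\rm ev}(\eta)=\frac12(t(\eta)+t(-\eta))$. Bessel's inequality for the odd part of $t$ gives

$$m^2+|\omega(t)|^2\le V^2-\operatorname{Var}t^{\rm ev}.$$

Let $b$ be an optimal radius for $t$, and let $\nu$ be a minimizer for $F(b,V)$, with response $\mathsf M$. Put

$$\Gamma(q)=\frac{g_{\sqrt q}(\nu)-g_0(\nu)}b=\int_0^{\sqrt q}\mathsf M^{-1}=\int_0^\infty\big(\sqrt q-\mathsf M(x)\big)_+\,dx.$$

Using $\nu$ as a trial law for $F(b,t)$, we obtain

$$\mathcal F(t)\le\Lambda(V)-b\big[\mathbb E_\eta\Gamma(t^2)-\Gamma(V^2)\big]-\frac\beta2\operatorname{Var}t^{\rm ev}. \tag{4.1}$$

We next show that $\Gamma$ lies in a fixed compact family of strictly convex functions. We have $b\ge b_0:=c_\alpha\beta_0$. Lemma 2.3(c) gives $\theta\ge V/\varkappa\ge\theta_0:=m/(1+\sqrt\alpha/b_0)$. With (2.1), this places $\mathsf M$ in the class of odd functions of the form $\mathbb E\tilde f(\cdot+\theta_0z)$, $|\tilde f|\le1$, that are concave on $\mathbb R_+$ and at least $\mathbb E\tanh(b_0(\cdot+z))$ there.

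This class is compact for locally uniform convergence, by weak-$*$ compactness of the $\tilde f$. Its members are analytic, bounded and nonconstant, hence strictly concave and increasing on $\mathbb R_+$. So $\Gamma'(q)=\mathsf M^{-1}(\sqrt q)/(2\sqrt q)$ is strictly increasing. By dominated convergence, $\Gamma\in C[0,1]$ depends continuously on $\mathsf M$.

In particular, $\mathcal F(t)\le\Lambda(V)$, which settles the case $V\le m'$. Otherwise, the law of $(t(\eta),t(-\eta))$ belongs to the compact set of laws of exchangeable pairs $(t_1,t_2)$ in $[-1,1]^2$ with $\mathbb Et_1=m$ and $\mathbb Et_1^2\ge m'^2$. This set does not depend on $K$. The quantity

$$\mathbb E\Gamma(t_1^2)-\Gamma(\mathbb Et_1^2)+\operatorname{Var}\frac{t_1+t_2}2$$

is nonnegative and continuous in $\mathsf M$ and in the law. If it vanished, then almost surely $|t_1|=|t_2|=v$ for a constant $v\ge m'$, and $t_1+t_2=2m$. This would force $m\in\{0,\pm v\}$, which is false. So its minimum is positive. Since $b\ge c_\alpha\beta$, the result follows from (4.1) and Proposition 3.1. □

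*Proof of the identity of the well sets.* Let $T>0$. If $\Lambda$ is nonincreasing on $[m_s,1]$, Propositions 3.1 and 4.1 give $\Lambda^{\rm R}=\Lambda$ on $[m_s,1)$. Then neither model has a well there.

Otherwise, $\Lambda(m)<\max_{[m,1]}\Lambda$ for some $m\in[m_s,1)$. Taking $m'$ close to $m$ gives $\Lambda^{\rm R}(m)<\max_{[m,1]}\Lambda$. By continuity, some $m_2\in(m,1)$ has $\Lambda^{\rm R}(m)<\Lambda(m_2)\le\Lambda^{\rm R}(m_2)$. Then both models have a well.

For $T=0$, divide the two propositions by $\beta$ and use (1.1). The same argument applies, and $e^{\rm R}(1)=e(1)=(1+\alpha)/2$ covers the endpoint. □

## 5. The capacity at positive temperature

In this section, we construct $x^*$ from an optimal pair $(b,\nu)$ and verify directly that it is the minimizer.

**Proposition 5.1.** *Let $0<m<1$, let $b$ be an optimal radius, and let $\nu$ be a minimizer for $F(b,m)$. Then $J_m+\alpha\mathcal S_\beta$ has a unique minimizer, and*

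$$\nu=\nu^*(m),\qquad \Delta(0)\ge\alpha\beta/2,\qquad \Lambda'(m)=\beta m-h(m;\alpha,\beta).$$

*Proof.* The convex function $F(\cdot,m)$ is touched from above at $b$ by the functional in (2.2) with $\nu$ fixed, which is smooth in $b$. So both have the same derivative there, and this derivative is $-\operatorname{rad}'(b)$. With $s_+=\max\operatorname{supp}\nu$,

$$2\mathcal E_S(\nu)=\int_0^{s_+}\frac{ds}{\Delta(s)}+\log\frac{S-s_+}S,\qquad \partial_S\Delta=1.$$

The condition on the radius thus reads

$$\frac{\alpha\beta}{2\Delta(s_+)}=1-\beta\big(1-\rho(s_+)\big). \tag{5.1}$$

Let $a$ be the path of $\nu$ and put $x=\rho(a)$, so $x\le1$ by Lemma 2.3(b). The functions $D_x(\rho(s))$ and $\alpha\beta/(2\Delta(s))$ both have derivative $\beta\nu([0,s])\rho'(s)$ almost everywhere. By (5.1), they agree at $s_+$, hence on $[0,S)$. In particular, $0<D_x(0)\le1$ and $\Delta(0)\ge\alpha\beta/2$. Also, $\rho$ maps $[0,S)$ onto $\mathbb R_+$, and

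$$\rho^{-1}(q)=\frac{\alpha\beta^2}2\int_0^qD_x^{-2}. \tag{5.2}$$

Let $P^*(q)=\int_0^q\rho^{-1}$ be the conjugate of $P$. By Theorem 2.1(b) and Lemma 2.3(b), $J_m(x)=\int xa-g_m(a)$. For another path $x'\le1$, test $J_m(x')$ with the path $\rho^{-1}(x')$ and apply Lemma 2.3(a). This gives

$$J_m(x')-J_m(x)\ge\int\big(P^*(x')-P^*(x)\big).$$

If $D_{x'}(0)>0$, convexity of $1/D$ and (5.2) give

$$\alpha\mathcal S_\beta(x')-\alpha\mathcal S_\beta(x)\ge-\frac{\alpha\beta}2\int_0^1\frac{D_{x'}-D_x}{D_x^2}\,dq=-\int\big(P^*(x')-P^*(x)\big).$$

Equality requires $D_{x'}=D_x$, that is, $x'=x$. Adding the two inequalities shows that $x$ is the unique minimizer. Then (5.2) gives $\nu=\nu^*(m)$.

For the derivative, let $b'$ be an optimal radius at $m'$. Let $\nu_1$ and $\nu_2$ be minimizers for $F(b',m)$ and $F(b,m')$. Then

$$g_m(\nu_2)-g_{m'}(\nu_2)\le\Phi(m')-\Phi(m)\le g_m(\nu_1)-g_{m'}(\nu_1).$$

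As $m'\to m$, every limit point of $(b',\nu_1)$ or $(b,\nu_2)$ is an optimal pair at $m$. Hence $\nu_1,\nu_2\to\nu^*(m)$. The convex functions $g_\cdot(\nu_i)$ converge to a differentiable limit, so their difference quotients tend to $\lambda(\nu^*(m),m)$. □

*Proof of (1.2) and Theorem 1.1(b).* Formula (1.2) follows from Proposition 5.1 and the mean value theorem.

Since $\partial_xu\le1$, we have $h(m;\alpha,\beta)\ge m$. So there is no well if $\beta\le1$. Lemmas 2.3(c) and 2.4 give $m\le\varkappa h_b$, and therefore

$$h(m;\alpha,\beta)=bh_b\ge\frac{2\Delta(0)}{\sqrt\alpha}\,m\ge\sqrt\alpha\,\beta m.$$

So there is no well if $\alpha\ge1$.

Finally, let $\beta>1$, $I(m)=\int_0^m\operatorname{artanh}$, and $D=1-\beta(1-m^2)$. If $D>0$, then

$$0\le\Phi(m)+I(m)\le\frac\alpha2\Big(\frac{\beta m^2}D-\log D\Big).$$

The lower bound counts configurations. The upper bound is Jensen's inequality conditional on the row sums of $G$. Let $m_2>0$ solve $\operatorname{artanh}m_2=\beta m_2$. The function $\beta m^2/2-I(m)$ increases strictly on $[0,m_2]$. By strict convexity of $\operatorname{artanh}$, $D>0$ at $m_2$, hence at some $m_1\in(0,m_2)$. For small $\alpha$, it follows that $\Lambda(m_1)<\Lambda(m_2)$. □

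## 6. Zero temperature

In this section, we prove Theorem 1.1(c). Define $L\ge0$ by $e=(m^2+L^2)/2$. By (1.1), $L$ is continuous on $[0,1]$, and it equals $\sqrt\alpha$ at $m=1$. Put

$$\lambda_0(m)=\mathsf G^{-1}\Big(\frac{1+m}2\Big),\qquad \mathsf w(m)=2\mathsf g(\lambda_0(m))=\inf_\lambda\{\mathbb E|z+\lambda|-\lambda m\}.$$

Then $\lambda_0'=1/\mathsf w$ and $\mathsf w'=-\lambda_0$.

**6.1. The variational formula.** For a path $\kappa$, let $\Psi$ solve $-\partial_r\Psi=\frac12(\partial_x^2\Psi+\kappa(r)(\partial_x\Psi)^2)$ with $\Psi(1,x)=|x|$. Write $\Psi_\kappa=\Psi(0,\cdot)$. We use the control representation of Auffinger and Chen [5]:

$$\Psi_\kappa(\lambda)=\max_{v}\ \mathbb E\Big[\Big|\lambda+\int_0^1\kappa v_r\,dr+B_1\Big|-\frac12\int_0^1\kappa v_r^2\,dr\Big]. \tag{6.1}$$

Here $v$ runs over progressively measurable processes with $|v|\le1$, in the filtration of the Brownian motion $B$.

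**Lemma 6.1.** *For $0<m<1$, with $\delta(r)=C+\int_r^1\kappa$,*

$$L=\lim_{b\to\infty}\frac{F(b,m)}b=\inf_{\kappa,\ C>0,\ \lambda}\Big\{\frac C2+\frac\alpha2\int_0^1\frac{dr}{\delta(r)}+\Psi_\kappa(\lambda)-\lambda m\Big\}. \tag{6.2}$$

*Consequently, $L$ is concave in $m$ and convex in $\sqrt\alpha$.*

*Proof.* Let $\mathcal B(\kappa,C)$ be the infimum over $\lambda$ in (6.2). Suppose that $\nu$ is supported in $[0,\hat S]$, where $\hat S=\hat b^2/2<S$. Put $\kappa(r)=\hat b\,\nu([0,\hat Sr])$ and $C=2(S-\hat S)/\hat b$. Then $\Delta(\hat Sr)=\hat b\,\delta(r)/2$. We compute $g_m$ with horizon $\hat S$, rescale, and use $0\le|x|-\log\cosh x\le\log2$. This gives, with an error at most $\log 2$,

$$S+\alpha\mathcal E_S(\nu)-g_m(\nu)=\hat b\,\mathcal B(\kappa,C)+\frac\alpha2\log\Big(1-\frac{\hat S}S\Big)+O(1).$$

For the upper bound on $F/b$, fix $(\kappa,C)$ and let $\hat b\to\infty$. For the lower bound, take a minimizer and $\hat S=Sb^2/(\alpha+b^2)$. In both cases $\hat b/b\to1$ and the logarithm is $O(\log b)$. So $F/b\to\mathcal B_*:=\inf\mathcal B\ge0$.

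Substituting $b=\beta y$ in Lemma 2.2 gives $\Phi/\beta\to\sup_{y>0}(y\mathcal B_*-y^2/2)=\mathcal B_*^2/2$. Hence $L=\mathcal B_*$. The functional in (6.2) is affine in $m$. It is jointly convex in $(\sqrt\alpha,\kappa,C,\lambda)$, by (6.1) and convexity of $(s,\delta)\mapsto s^2/\delta$. □

From now on, we write $s=\sqrt\alpha$ and $L=L(s,m)$.

**Lemma 6.2.** *For each $s>0$ and $m\in(0,1)$, there are $h>0$, $\theta\in[m,1]$, $\Upsilon\ge0$ and an odd function $f$ with*

$$\mathbb Ef(h+\theta z)=m,\quad \mathbb Ef(h+\theta z)^2\le\theta^2,\quad \mathbb E\operatorname{sgn}(x+\sqrt{1-\theta^2}z)\le f(x)\le1\ \ (x>0), \tag{6.3}$$

*such that, for all $s'>0$ and $m'\in(0,1)$,*

$$L(s',m')\le L(s,m)+\frac\Upsilon2(s'^2-s^2)-h(m'-m)-\theta\int_m^{m'}\big(\lambda_0(r)-\lambda_0(m)\big)dr. \tag{6.4}$$

*Proof.* Take the objects of Lemma 2.3 at radius $b$. For every $\lambda$,

$$\theta\mathsf M'(x)=\mathbb E[zf(x+\theta z)]\le\mathbb E|z+\lambda|-\lambda\mathsf M(x).$$

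Hence $\theta\mathsf M'\le\mathsf w(\mathsf M)$, a gradient bound that goes back to Bakry and Ledoux [6]. Equivalently,

$$(\mathsf M^{-1})'\ge\theta\lambda_0'. \tag{6.5}$$

Use $\nu$ as a trial law in (2.2) at $(s',m')$. Since $g_{m'}(\nu)-g_m(\nu)=b\int_m^{m'}\mathsf M^{-1}$, we obtain (6.4) for $F/b$, with $h=h_b$ and $\Upsilon=2\mathcal E_S(\nu)/b$.

Let $b\to\infty$. The case $(s',m')=(s/2,m)$ shows that $\Upsilon$ stays bounded, and (2.1) bounds $h_b$. Also, $\theta\ge m/\varkappa$ and $\limsup\varkappa\le1$. By Helly's theorem, $(h_b,\theta,\Upsilon,f)$ converges along a subsequence, and all the relations pass to the limit. Finally, $h\ne0$ because $f$ is odd and $m>0$. □

We fix such a choice at each point. By (6.4), $-h$ is a supergradient of $L(s,\cdot)$. So $h$ is nondecreasing in $m$, $L=s+\int_m^1h$, and $e'=m-Lh$ almost everywhere. It follows that

$$s^2\notin\mathcal W_0\iff Lh\ge m\ \text{ for all }m\in(0,1). \tag{6.6}$$

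To pass from almost every $m$ to every $m$, approach $m$ from the left.

**6.2. Bounds on the multiplier.** Write $\lambda=\lambda_0(m)$ and $\mathsf w=\mathsf w(m)$. Put $\mathsf k=0.22$ for $1\le\lambda<2$, and $\mathsf k=0.17$ for $\lambda\ge2$.

**Lemma 6.3.** *We have $\theta\lambda\le h\le\lambda$ and $m^2\le h^2(1-\frac23m^2)$. If $\lambda\ge1$, then also*

$$\lambda\le h\,(1+\mathsf k\mathsf w^2/m^2).$$

*Proof.* We use the notation of (2.3). The two bounds on $f$ in (6.3) give $2\mathsf G(h)-1\le m\le\mathbb E\tau=2\mathsf G(\ell)-1$. Thus $h\le\lambda\le\ell$. Since $\ell\ge h$, Lemma 2.4 gives $m^2\le h^2/(1+\frac23h^2)$, which is the second claim.

For the last claim, we use that $f$ must differ from a sign when $\theta<1$. For $c>0$, $|y|\le1$ and $\tau\ge0$, maximizing in $y$ gives

$$y\tau+\frac c2(1-y^2)\le\tau+\frac{(c-\tau)_+^2}{2c}.$$

Take $y=f(\theta Y)$ and average. By concavity, $\mathbb E\tau\le m+\mathsf w(\ell-\lambda)$, so

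$$\frac c2(1-\theta^2)\le\mathsf w\,(\ell-\lambda)+\frac{\mathbb E(c-\tau)_+^2}{2c}.$$

Choose $c=2\ell\mathsf w/(1+\theta)$. Since $h\le\lambda$ and $\theta\ge m$, we have $c\le2\lambda\mathsf w/(m(1+m))$. This bound decreases in $\lambda$, because $m/(\lambda\mathsf w)=\int_0^1e^{\lambda^2(1-r^2)/2}dr$. It is below $0.85$ at $\lambda=1$ and below $0.24$ at $\lambda=2$. Hence $c<1$ and $\frac16+\frac{c^2}{20}\le\mathsf k$.

As $\ell\ge\lambda$, the density of $Y$ is at most $\mathsf w\cosh(\ell y)$. So $\mathbb P(\tau\le x)\le(\mathsf w/\ell)\,x/\sqrt{1-x^2}$, and

$$\frac12\mathbb E(c-\tau)_+^2=\int_0^c(c-x)\,\mathbb P(\tau\le x)\,dx\le\frac{\mathsf w}\ell\int_0^c\big(1-\sqrt{1-x^2}\big)dx\le\frac{\mathsf w}\ell\,\mathsf kc^3.$$

Indeed, the power series of the last integral starts with $c^3/6$. Its other coefficients are nonnegative and sum to $\frac56-\frac\pi4<\frac1{20}$. Substituting $c$ and dividing by $\mathsf w$, we get

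$$\ell(1-\theta)\le\ell-\lambda+\frac{4\mathsf k\ell\mathsf w^2}{(1+\theta)^2}.$$

We conclude with $\ell\theta=h$, $(1+\theta)^2\ge4\theta$ and $\theta\ge m$. □

Integrating these bounds from $m$ to $1$, with $\mathsf w'=-\lambda_0$, gives

$$L\le s+\mathsf w,\qquad\text{and}\qquad L\ge s+\mathsf w-\frac{\mathsf k\mathsf w^3}{3m^2}\quad\text{if }\lambda\ge1. \tag{6.7}$$

Regarding $m$ and $\mathsf w$ as functions of $\lambda$, we obtain for $\lambda\ge1$

$$\mathsf A\le\frac mh-L+s\le\mathsf A+\mathsf B,\qquad \mathsf A:=\frac m\lambda-\mathsf w,\quad \mathsf B:=\frac{\mathsf k\mathsf w^2}{m^2}\Big(\frac m\lambda+\frac{\mathsf w}3\Big). \tag{6.8}$$

**Proposition 6.4.**

(a) *If $s\le0.37135$, then $s^2\in\mathcal W_0$.*

(b) *If $s\ge0.3713$ and $\lambda\notin[1.9,\,2.25]$, then $Lh\ge m$.*

(c) *If $s\ge0.37214$, then $Lh\ge m$ for all $m$.*

*Proof.* The function $\mathsf B$ is decreasing. We have $\mathsf A'=\mathsf n/\lambda^2$, where

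$$\mathsf n=\lambda(1+\lambda^2)\mathsf w-m,\qquad \mathsf n(0)=0,\qquad \frac{d\mathsf n}{d\lambda}=\lambda^2(2-\lambda^2)\mathsf w.$$

Since $\mathsf n(2.13)>0>\mathsf n(2.14)>-0.003$, the function $\mathsf A$ increases up to a point of $[2.13,2.14]$ and then decreases. On that interval, $\mathsf A'>-0.001$. Since $\mathsf A(2.14)=0.371355\ldots$, we get $\max\mathsf A<0.37137$. Part (a) follows from (6.6) and (6.8) at $\lambda=2.14$.

The following values are rounded up.

| $\lambda$ | 1 | 1.3 | 1.6 | 1.8 | 1.9 | 2 | 2.08 | 2.25 |
|---|---|---|---|---|---|---|---|---|
| $\mathsf A$ | .19875 | .27757 | .33466 | .35774 | .36486 | .36927 | .37101 | .37010 |
| $\mathsf B$ | .09331 | .02920 | .00861 | .00362 | .00231 | .00112 | .00077 | .00033 |

On each cell, add the maximum of $\mathsf A$ to the value of $\mathsf B$ at the left end. This gives $\mathsf A+\mathsf B<0.3713$ on $[1,1.9]\cup[2.25,\infty)$, and $\mathsf A+\mathsf B\le0.37214$ on $[1.9,2.25]$. So (b) and (c) hold for $\lambda\ge1$.

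At $\lambda=1$, we have $m>0.682$, and (6.7) gives $L>0.837$. Thus $L^2+\frac23m^2>1$ there. For smaller $m$, this quantity is larger, since its derivative $-2Lh+\frac43m$ is negative when $L>\frac23$ and $h\ge m$. Hence $L^2>1-\frac23m^2\ge m^2/h^2$. □

**6.3. Monotonicity in the load.** Convexity in $s$ and the upper bound (6.4) together limit how fast $h$ can decrease with the load.

**Lemma 6.5** (Two-point inequality). *Let $s_1\le s_2$ and $m_1<m_2$, and let an index $i$ denote values at $(s_i,m_i)$. Then*

$$h_2-h_1\ge\min(\theta_1,\theta_2)\big(\lambda_0(m_2)-\lambda_0(m_1)\big)-\frac{(s_2-s_1)^2}{4s_1(m_2-m_1)}.$$

*Proof.* By (6.4), a parabola touches the convex function $L(\cdot,m_i)$ from above at $s_i$. So $\partial_sL(s_i,m_i)=s_i\Upsilon_i$. This slope is at most $1$, because $L\le s+\mathsf w$ for all $s$. Hence $\Upsilon_i\le1/s_1$.

Let $\bar s=(s_1+s_2)/2$ and $\{i,j\}=\{1,2\}$. Convexity gives $L(\bar s,m_i)\ge L_i+s_i\Upsilon_i(\bar s-s_i)$. Subtracting this from (6.4), we find

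$$L(\bar s,m_j)-L(\bar s,m_i)\le\frac{(s_2-s_1)^2}{8s_1}-h_i(m_j-m_i)-\theta_i\int_{m_i}^{m_j}\big(\lambda_0-\lambda_0(m_i)\big).$$

Add the two inequalities. The left sides cancel. The two integrals are nonnegative, with sum $(m_2-m_1)(\lambda_0(m_2)-\lambda_0(m_1))$. □

*Proof of Theorem 1.1(c).* Proposition 6.4 gives $0.1379<0.37135^2\le\alpha_{\rm c}(0)\le0.37214^2<0.1385$.

Let $s_1^2\notin\mathcal W_0$, $s_2>s_1$ and $m_2\in(0,1)$. We must show that $L_2h_2\ge m_2$. By Proposition 6.4, we may assume

$$0.37135<s_1<s_2<0.37214,\qquad 1.9\le\lambda_0(m_2)\le2.25.$$

Put $d=s_2-s_1<0.001$ and $m_1=m_2-0.4\,d$. Then $m_1>0.942$ and $\mathsf w(m_1)<0.133$. Since $\theta_i\ge m_1$ and $\lambda_0'=1/\mathsf w$, Lemma 6.5 gives

$$h_2-h_1\ge7\cdot0.4\,d-\frac d{1.6\,s_1}\ge1.1\,d.$$

By convexity and (6.7), $\partial_sL(s,m_2)\ge(L-\mathsf w)/s>0.9$ for $s\ge s_1$. Also $h\le2.25$ on $[m_1,m_2]$. So $L_2-L_1\ge0.9\,d-2.25\cdot0.4\,d=0$. Using (6.6) at $s_1$ and $L_1\ge s_1$, we conclude that

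$$L_2h_2\ge L_1h_1+1.1\,d\,s_1\ge m_1+0.4\,d=m_2.\qquad\square$$

## 7. Certified digits at zero temperature

In this section, we prove Theorem 1.2. By Theorem 1.1(a) and (c), it suffices to show that $\underline\alpha\in\mathcal W_0$ and $\overline\alpha\notin\mathcal W_0$.

**7.1. Upper and lower values for $L$.** Following [17], a *node* is an overlap $y\in(0,1)$ together with a step path $\kappa_\circ$, numbers $\lambda_\circ$ and $C_\circ>0$, and a step function $\vartheta>0$ on $[0,1)$ that satisfies the conditions below.

Let $v$ be the optimal control in (6.1) at $(\kappa_\circ,\lambda_\circ)$. Explicitly, $v_r=\partial_x\Psi(r,X_r)$, where $dX=\kappa_\circ v\,dr+dB$ and $X_0=\lambda_\circ$. By Itô's formula, $v$ is a martingale with $v_1=\operatorname{sgn}X_1$. Put $Q(r)=\mathbb Ev_r^2$ and $R(r)=\int_0^r\vartheta^2$. The conditions are

$$R(1)\le1,\qquad \int_r^1(Q-R)\ge0\quad(0\le r\le1).$$

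Let $U(y)$ be the functional in (6.2) at $(\kappa_\circ,C_\circ,\lambda_\circ)$ and $m=y$. Let

$$\operatorname{Lo}(y)=s\int\vartheta+\Psi_{\kappa_\circ}(\lambda_\circ)-\lambda_\circ y-\frac12\int\kappa_\circ Q-|v_0-y|\Big(|\lambda_\circ|+\frac{1+s}{1-y}\Big).$$

**Lemma 7.1.** *At a node, $\operatorname{Lo}(y)\le L(s,y)\le U(y)$.*

*Proof.* The upper bound is (6.2). For the lower bound, use the control $v$ in (6.1) at any $(\kappa,\lambda)$, together with $|x|\ge v_1x$. This gives

$$\Psi_\kappa(\lambda)\ge v_0\lambda+\mathbb E[v_1B_1]+\frac12\int\kappa Q,$$

with equality at $(\kappa_\circ,\lambda_\circ)$. Next, $s^2/(2\delta)\ge s\vartheta-\delta\vartheta^2/2$. Since $\kappa$ is nonnegative and nondecreasing,

$$\int\delta\vartheta^2=CR(1)+\int\kappa R\le C+\int\kappa Q.$$

The functional in (6.2) is therefore at least $\operatorname{Lo}(y)$ with its last term replaced by $(v_0-y)(\lambda-\lambda_\circ)$. Finally, $L<1+s$ and $\Psi_\kappa(\lambda)\ge|\lambda|$. So the infimum may be restricted to $|\lambda|\le(1+s)/(1-y)$. □

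**7.2. A chord bound.** For $0\le r<1$, let

$$\mathsf Q_m(r)=\mathbb E\Big(2\mathsf G\Big(\sqrt{\tfrac r{1-r}}\,|\lambda_0(m)+z|\Big)-1\Big)^2,$$

and put $\mathsf Q_m(1)=1$. This function is nondecreasing in $r$ and in $m$. Let $q(m)$ be the least $r\in[m^2,1]$ with $\mathsf Q_m(r)\le r$, and set $\mu=\sqrt q/\mathsf w$. Both $q$ and $\mu$ are nondecreasing.

By (6.3) and $h\ge\theta\lambda_0$, we have $\mathsf Q_m(\theta^2)\le\theta^2$, so $\theta^2\ge q(m)$. Lemma 6.5 at a fixed load, summed over fine subdivisions, gives $h(m)-h(r)\ge\int_r^m\mu$ for $r\le m$. For nodes $y'<y\le m$, we average over $r\in[y',y]$ and use Lemma 7.1:

$$h(m)\ge\underline h(m):=\frac1{y-y'}\Big(\operatorname{Lo}(y')-U(y)+\int_{y'}^y\!\int_r^m\mu(r')\,dr'\,dr\Big). \tag{7.1}$$

**7.3. What is computed.** We take two outputs from the certificate of [17, Subsection 7.5 and Appendix A].

**(N1)** At load $\underline\alpha$, there are nodes $y_1=0.9666236$ and $y_2=0.9668708$ with

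$$U(y_1)<0.4547205791578,\qquad \operatorname{Lo}(y_2)>0.4541947217815.$$

**(N2)** At load $\overline\alpha$, finitely many cells $[y,y'']$, with nodes as ends, cover $[0.94,0.98]$. Each has a node $y'<y$ such that, on the cell,

$$\underline h>0,\qquad \underline L(m)\,\underline h(m)>m.$$

Here $\underline L$ is the affine interpolation of $\operatorname{Lo}(y)$ and $\operatorname{Lo}(y'')$.

The certificate checks (N2) with a step function in place of $\mu$, which reduces each cell to its endpoints. This step function is at most $\mu$, so the computed inequality is stronger than (N2). Indeed, on a cell starting at $y$, its value is the reciprocal of the constant $\mathsf K(u,\underline w)$ defined in [17, Subsection 7.4]. We bound it in three steps.

- The integrand in that definition is at least $\mathsf g(u)$, by convexity of $\mathsf g$ on $[1,\infty)$. So $\mathsf K\ge2\mathsf g(u)/\sqrt{\underline w}$.
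- The number $\underline w$ comes from iterating $\mathsf Q_x$ from $x^2$, for some $x\le y$, and rounding down. So $\underline w\le q(y)$.
- The number $u\ge1$ is either a lower bound for $\sqrt{q(y)}\,\lambda_0(y)$, or a value of (7.1) at $y$ computed with constants of the first kind. In both cases $u\le\lambda_0(y)$, by Lemma 6.3.

Hence $1/\mathsf K\le\mu(y)$.

*Proof of Theorem 1.2.* By (N1),

$$U(y_1)^2-\operatorname{Lo}(y_2)^2<4.779598155\cdot10^{-4}<4.7795981568\cdot10^{-4}=y_2^2-y_1^2.$$

Lemma 7.1 then gives $e(y_2)>e(y_1)$, so $\underline\alpha\in\mathcal W_0$.

At load $\overline\alpha$, concavity gives $L\ge\underline L$ on each cell. So (7.1) and (N2) give $Lh>m$ on $[0.94,0.98]$. This interval contains every $m$ with $1.9\le\lambda_0(m)\le2.25$, and Proposition 6.4(b) covers the other overlaps. By (6.6), $\overline\alpha\notin\mathcal W_0$. Theorem 1.1(a) and (c) complete the proof. □

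## Use of AI

This paper was written by an AI system, Claude (Anthropic). No program was run in preparing it.

## Code and data

The certificate containing (N1) and (N2) accompanies [17], at `https://github.com/OctopusTide/hopfield-capacity`. We have used its description and results as reported in that paper.

## References

1. A. Alessandrelli and A. Fachechi, *Towards equilibrium physics of the Hopfield model: preliminary results on the numerical solution of the Parisi formula*, arXiv:2612.23419, 2026.
2. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306, 2026.
3. D. J. Amit, H. Gutfreund, and H. Sompolinsky, *Storing infinite numbers of patterns in a spin-glass model of neural networks*, Phys. Rev. Lett. **55** (1985), 1530–1533.
4. A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. **335** (2015), 1429–1444.
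5. A. Auffinger and W.-K. Chen, *Parisi formula for the ground state energy in the mixed p-spin model*, Ann. Probab. **45** (2017), 4617–4631.
6. D. Bakry and M. Ledoux, *Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator*, Invent. Math. **123** (1996), 259–281.
7. A. Barra and F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938, 2026.
8. J. Boursier and J.-C. Mourrat, *Free energy of non-convex multi-species Ising spin glasses with external fields*, arXiv:2610.18350, 2026.
9. F. Camilli, P. Contucci, and E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618, 2026.
10. A. Crisanti, D. J. Amit, and H. Gutfreund, *Saturation level of the Hopfield model for neural network*, Europhys. Lett. **2** (1986), 337–341.
11. J. Feng, M. Shcherbina, and B. Tirozzi, *On the critical capacity of the Hopfield model*, Comm. Math. Phys. **216** (2001), 139–177.
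12. E. Friedgut, G. Kalai, and A. Naor, *Boolean functions whose Fourier transform is concentrated on the first two levels*, Adv. in Appl. Math. **29** (2002), 427–437.
13. J. J. Hopfield, *Neural networks and physical systems with emergent collective computational abilities*, Proc. Natl. Acad. Sci. USA **79** (1982), 2554–2558.
14. H. Steffan and R. Kühn, *Replica symmetry breaking in attractor neural network models*, Z. Phys. B **95** (1994), 249–260.
15. M. Stojnic, *Capacity of the Hebbian–Hopfield network associative memory*, arXiv:2403.01907, 2024.
16. M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS **81** (1995), 73–205.
17. Y. Zhou, *The critical capacity of the Hopfield model*, hexagon:2611.00105v1, 2026.
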